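\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,times}
\usepackage[ruled,noline]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{property}{Property}
\newtheorem{construction}{Construction}

\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Exactly Optimal Fixed-Width Compression of Independent Fields with Linear-Size Dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An entry with $d$ independent fields of known distributions is to be stored in a memory word of $L$ bits. The best possible code stores the $2^L$ most probable entries, but a list of these entries can be as long as the product of the alphabet sizes. To keep the dictionary linear, earlier work concatenated separate codewords for the fields. It left open whether anything better exists, and how to code optimally when $d>2$. We show that a linear dictionary need not cost any success probability. For every $d$ we construct a code that stores exactly the $2^L$ most probable entries, for all $L$ simultaneously. Its dictionary holds the element frequencies, one further bit per element, and a short random seed. The design takes near-linear time. The expected time to encode or decode an entry drawn from the source is polynomial in $d$, in the bit length of the frequencies, and in the \emph{logarithm} of the alphabet size. For fixed $d$ and frequencies of logarithmic bit length, a polynomial-time design gives \emph{constant} expected time. Rare entries take longer and use near-linear working space. When $d$ grows, slow entries are unavoidable: optimal encoders or decoders of polynomial circuit size would collapse the polynomial hierarchy.
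\end{abstract}

\begin{IEEEkeywords}
Data compression, fixed-width memories, table compression, enumerative coding, approximate counting.
\end{IEEEkeywords}

\section{Introduction}
Most compression algorithms are judged by the mean length of their output. A table kept in a memory of fixed width calls for a different measure. Each entry of the table has $d$ fields and is given one word of $L$ bits. An entry that does not fit is sent to a slower memory. The quantity to maximize is therefore $P_{success}$, the probability that a random entry is represented without error in $L$ bits. This problem was introduced in~\cite{RBCK} for the tables of switches and routers, with fields drawn independently from known distributions.

The limit on $P_{success}$ is evident. There are $2^L$ words, so no code exceeds the total probability $P^*$ of the $2^L$ most probable entries. The difficulty lies in the dictionary. If the fields have $n_1,\ldots,n_d$ elements, a list of the best entries may have size of order $n_1\cdots n_d$, while a system can only afford about $n=n_1+\cdots+n_d$.

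Rottenstreich and Cassuto~\cite{RC} made the linear dictionary part of the problem definition. They met this constraint for $d=2$ by concatenating two codewords, the first taken from a prefix code, and they found the best scheme of that form. They left two questions open. One is whether an encoding with a linear dictionary can do better than prefix encoding. The other, their central open problem, is optimal coding for $d>2$.

We begin with an example. Let both fields have probabilities $(0.4,0.35,0.25)$, and let $L=3$. The best prefix code for the first field has lengths $(1,2,2)$. It leaves room for $4$, $2$ and $2$ elements of the second field, so $P_{success}=0.4+0.6\cdot0.75=0.85$. Table~\ref{tab:ex} instead gives each element of the first field an offset, and \emph{adds} to it the position of the second element. Only the least probable entry fails, and $P_{success}=P^*=0.9375$. The same method works for any two fields: the best entries can be chosen to fill an initial part of each row, and the decoder finds the row by binary search among the offsets.

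\begin{table}[t]
\centering
\begin{tabular}{|c|c|c||c|c|c|}
\hline
First field & Prob. & Offset & $x$ (0.4) & $y$ (0.35) & $z$ (0.25)\\
\hline
$a$ & 0.4 & 0 & 0 & 1 & 2\\
$b$ & 0.35 & 3 & 3 & 4 & 5\\
$c$ & 0.25 & 6 & 6 & 7 & fails\\
\hline
\end{tabular}
\caption{Coding two fields by offsets for $L=3$. The last three columns give the number written to the memory word.}
\label{tab:ex}
\end{table}

With more fields, the loss of prefix codes can be almost total. Let each field be uniform on three elements and let $L=\lceil d\log_2 3\rceil$, so that $P^*=1$. The codeword length $\ell$ of any prefix code for such a field satisfies $\Ex[(3/4)^{\ell}]\le 5/8$, where $\ell=\infty$ for an element without a codeword. By Markov's inequality, prefix codes in the first $d-1$ fields give $P_{success}\le(4/3)^L(5/8)^{d-1}=O(0.99^d)$.

Offsets are no remedy here, because already for $d=3$ they would be needed for $n_1n_2$ rows. One could recompute an offset at every access, but this amounts to counting knapsack solutions exactly, which is $\#\mathsf{P}$-hard for general $d$. The real question is whether exact optimality, a linear dictionary and fast access can be had together.

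We show that they can, when access time is measured in expectation. Suppose that the distributions are given by $b$-bit integer frequencies.
\begin{itemize}
\item For every $d$, one code attains $P^*$ for all widths $L$. Its dictionary consists of the frequencies, $n$ more bits and a short seed. The design time and the working space are $n\cdot\mathrm{poly}(d,b,\log n)$. The expected encoding and decoding times are $\mathrm{poly}(d,b,\log n)$ (Theorem~\ref{th:main}).
\item For fixed $d$ and $b=O(\log n)$, the expected times can be reduced to $O(1)$ word operations. The dictionary has $O(n)$ words and the design time is polynomial (Theorem~\ref{th:const}).
\item For growing $d$, polynomial \emph{worst-case} access time is impossible unless the polynomial hierarchy collapses. This holds with at most four elements per field and with unlimited design time (Theorem~\ref{th:lower}).
\end{itemize}
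The expectations are over the entry and the seed. Only the running time is random: for every seed, the code is error-free and exactly optimal. These results answer both questions of~\cite{RC} in the general model defined there, which allows any encoding function with a linear dictionary. We do not study the design of the best prefix codes. The hidden polynomials and constants are large, and we have not tried to optimize them.

\paragraph*{Paper organization}
Section~\ref{sec:model} defines the model and replaces probabilities by integer weights. Section~\ref{sec:tools} shows how to enumerate a set of probable entries approximately, in time inversely proportional to the error. Section~\ref{sec:opt} combines a sequence of such approximations into one exact code, and extends it to fields that form a Markov chain. Section~\ref{sec:const} obtains constant expected time. Section~\ref{sec:lower} proves the limit on worst-case time, and Section~\ref{sec:concl} concludes.

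\paragraph*{Relevant prior work}
The closest works are~\cite{RBCK,RC}. The performance of the code that orders outcomes by probability is well understood; see~\cite{KV}. For identically distributed symbols over a fixed alphabet, that code can be implemented by enumerating type classes~\cite{Cover}. For large alphabets or unequal distributions there are too many classes. Arithmetic coding, or enumerative coding with rounded log-probabilities, is then efficient but in general does not attain $P^*$. The complexity of compressing sets and sources is studied in~\cite{GS,GHK,TVZ}. We know of no earlier implementation of the exactly optimal code for arbitrary independent fields, even in expected time polynomial in $d$, $b$ and $n$.

Our construction uses several known ideas. The trellis of Lemma~\ref{lem:trellis} is the rounded branching program used for approximate knapsack counting~\cite{GKMSVV}. Lemma~\ref{lem:slices} is a version, with disjoint parts, of the reduction from an inequality to a few equations~\cite{VW,NLZ}. We use multiplicative hashing~\cite{DHKP}, and we save space with roots of unity as in~\cite{LN}. Unwanted entries are cancelled by the involution principle of Garsia and Milne~\cite{GM}, with a matching of brackets like that of Meshalkin~\cite{Mesh}. Raising the precision only when the input demands it is familiar from exact sampling~\cite{KY}. Our contribution is to arrange these tools so that a correction of cost $2^k$ is needed by only about a $2^{-k}$ fraction of the entries.

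\section{Model and Problem Formulation}\label{sec:model}
\subsection{Definitions}
We use the model of~\cite{RC} with $d\ge2$ fields. An element is identified with its position in the sorted list of its field. The translation between names and positions is the usual per-field dictionary, and we do not discuss it further. Logarithms are binary, except for $\ln$.

\begin{definition}[Entry Distribution]
Field $i$ has the element set $S_i=\{0,\ldots,n_i-1\}$ and integer frequencies $2^b\ge f_i(0)\ge\cdots\ge f_i(n_i-1)\ge1$. An \emph{entry} is a member of $X=S_1\times\cdots\times S_d$. The \emph{entry distribution} $D$ gives $x\in X$ a probability proportional to $\prod_i f_i(x_i)$. We write
\[
n=\sum_i n_i,\qquad \beta=d\,(b+\lceil\log n\rceil).
\]
\end{definition}
Thus $\beta$ is about the number of bits in one uncompressed entry together with its frequencies.

\begin{definition}[Entry Coding Scheme]
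An \emph{entry coding scheme} of width $L$ consists of an encoding function $\Sigma:X\to\{0,1\}^L\cup\{\perp\}$ and a decoding function $\Pi:\{0,1\}^L\to X$, with $\Pi(\Sigma(x))=x$ whenever $\Sigma(x)\ne\perp$. Its success probability is $\Pr(\Sigma(x)\neq\perp)$. The scheme is \emph{optimal} if this equals $P^*(D,L)$, the total probability of the $\min(2^L,|X|)$ most probable entries.
\end{definition}
Optimality here is among all schemes, with no restriction on their form or dictionary size. We will serve all widths with one object.

\begin{definition}[Optimal Index]
An \emph{optimal index} is a bijection $\varphi:X\to\{0,\ldots,|X|-1\}$ such that $\Pr(\varphi(x)<2^L)=P^*(D,L)$ for every $L\ge0$.
\end{definition}
An optimal index gives an optimal scheme of any width: write $\varphi(x)$ if it is below $2^L$, and output $\perp$ otherwise. It does for a whole entry what the universally optimal code of~\cite{RC} does for the second field.

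A design algorithm receives $D$ and produces a dictionary. The encoder and the decoder are deterministic. They read the dictionary and keep no state between calls. Time is counted on a random-access machine with words of $\Theta(\beta)$ bits and the standard arithmetic operations. Throughout, $\Ot(z)$ means at most $z\cdot\beta^{O(1)}$, with absolute constants. We use the fact that integer polynomials can be multiplied in time nearly linear in their size~\cite{vzGG}.

\subsection{Integer weights}
A function on $X$ is \emph{additive} if it is given as $g(x)=\sum_i g_i(x_i)$ with nonnegative integer terms.

\begin{lemma}\label{lem:weights}
There are an additive function $w$, whose terms are computable in time $\Ot(1)$, and an integer $W=O(\beta)$ with the following properties. The weights $w(x)$ are distinct and lie in $[1,2^W-2]$. A strictly more probable entry has a smaller weight. Each $w_i$ is increasing.
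\end{lemma}
\begin{proof}
Let $Q=(2d+1)2^{db}$. Fix an algorithm that computes, in time $\Ot(1)$, an integer $a(f)$ within $1$ of $Q\ln(2^{b+1}/f)$. Then $a(f)\ge1$ for $f\le 2^b$. Put
\[
w_i(e)=|X|\,a(f_i(e))+e\prod_{h<i}n_h .
\]
The residue $w(x)\bmod|X|$ is the mixed-radix value of $x$, so the weights are distinct. The natural logarithms of two distinct integers in $[1,2^{db}]$ differ by at least $2^{-db}$. Hence, if $x$ is more probable than $x'$, then
\[
\sum_i a(f_i(x'_i))-\sum_i a(f_i(x_i))\ge Q2^{-db}-2d=1,
\]
and $w(x')>w(x)$. This also gives $w_i(e+1)>w_i(e)$ when the two frequencies differ. When they are equal, the second term of $w_i$ gives it. Finally, take the least $W$ with $\max_x w(x)\le 2^W-2$.
\end{proof}

\begin{definition}[Box and Band]
A \emph{box} is a product $Y=Y_1\times\cdots\times Y_d$ of intervals $Y_i\subseteq S_i$. The \emph{rank} of $x$ in $Y$ is the number of entries of $Y$ with smaller weight. For $0\le A<B\le|Y|$, the \emph{band} $Y[A,B)$ is the set of entries of $Y$ whose rank is in $[A,B)$.
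\end{definition}
An optimal index need not compute the rank. It suffices to map each band of $X$ between consecutive powers of two onto its own range of ranks, in any order. We rely on this freedom.

\section{Approximate Enumeration of Entries}\label{sec:tools}
In this section we fix a box $Y$ and an integer $1\le B\le|Y|$. We write $c(t)$ for the number of $x\in Y$ with $w(x)<t$. Our aim is to enumerate the entries in an interval of weights, among the $B$ lightest, in time $\Ot(2^k)$ and with only $\Ot(B2^{-k})$ unwanted entries mixed in.

\begin{definition}[Indexable Set]
A set is \emph{indexable in time $T$} if it has an ordering for which each of the following takes time $T$ and working space $\Ot(n)$: computing the size of the set, finding the position of a given member, and finding the member at a given position.
\end{definition}

\subsection{A small trellis containing the lightest entries}
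Since $B$ may be much smaller than $|Y|$, we first discard most of $Y$. A \emph{trellis} is a directed graph with layers $1,\ldots,d+1$, one start state in layer $1$, and some accepting states in layer $d+1$. The edges leaving a state of layer $i$ lead to layer $i+1$ and are labeled by disjoint intervals of $Y_i$. The trellis represents the set of entries that lead from the start to an accepting state.

\begin{lemma}\label{lem:trellis}
In deterministic time $\Ot(1)$ one can build a trellis representing a set $\Omega\subseteq Y$ that contains the $\min(B+1,|Y|)$ lightest entries of $Y$ and has $|\Omega|\le18B$.
\end{lemma}
\begin{proof}
Call an integer $t\in[0,2^W]$ a budget. Let $c_i(t)$ count the suffixes in $Y_i\times\cdots\times Y_d$ of weight below $t$, and let $\gamma=1+1/d$. For $i=d+1,\ldots,1$ we define sets $\Omega_i(t)$ of suffixes. Their sizes will be nondecreasing in $t$, they will contain all suffixes of weight below $t$, and they will satisfy
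\begin{equation}\label{eq:trellis}
|\Omega_i(t)|\le\gamma^{d+1-i}c_i(t).
\end{equation}
Let $\Omega_{d+1}(t)$ consist of the empty suffix if $t>0$, and let $\Omega_{d+1}(0)=\emptyset$.

Given layer $i+1$, call two budgets equivalent if their sizes $|\Omega_{i+1}(\cdot)|$ are both zero, or both in $[\gamma^h,\gamma^{h+1})$ for some integer $h$. The classes are $O(d\beta)$ intervals. Let $r_{i+1}(t)$ be the largest budget equivalent to $\max(t,0)$, and put
\[
\Omega_i(t)=\big\{(e,z):\ e\in Y_i,\ z\in\Omega_{i+1}\big(r_{i+1}(t-w_i(e))\big)\big\}.
\]
The rounding $r_{i+1}$ is monotone, never lowers a budget, and multiplies a size by at most $\gamma$. The three required properties follow by induction.

The states of layer $i+1$ are the values of $r_{i+1}$, and the positive state of layer $d+1$ is accepting. For a given $t$, the state $r_{i+1}(t-w_i(e))$ is monotone in $e$. Binary search therefore finds the edge intervals and $|\Omega_i(t)|$ in time $\Ot(1)$, from the sizes already computed for layer $i+1$. Binary search on $t$ then finds the classes of layer $i$.

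As start state take the least budget $t_0$ with $|\Omega_1(t_0)|\ge3(B+1)$, and let $\Omega=\Omega_1(t_0)$. Since $\gamma^d<3$, inequality~\eqref{eq:trellis} gives $c(t_0)\ge B+1$. Since the weights are distinct, $c(t_0)\le c(t_0-1)+1\le|\Omega_1(t_0-1)|+1\le 3(B+1)$. Thus $|\Omega|\le9(B+1)\le18B$. If there is no such budget, take $t_0=2^W$. Then $\Omega=Y$ and $|\Omega|<3(B+1)$.
\end{proof}

Let $c_\Omega(t)$ be the number of $x\in\Omega$ with $w(x)<t$. The lemma implies that
\begin{equation}\label{eq:agree}
c_\Omega(t)\le B\quad\Longrightarrow\quad c(t)=c_\Omega(t).
\end{equation}

\subsection{From weight intervals to hash tests}
For an additive function $g$ and an integer $j\ge0$, define
\[
s_j(x)=\sum_i\lfloor g_i(x_i)/2^j\rfloor,\qquad
I^g_j(x)=\big[\,2^js_j(x),\ 2^js_j(x)+d(2^j-1)\,\big].
\]
The real interval $I^g_j(x)$ is called a \emph{window}. It is the range left for $g(x)$ when the last $j$ bits of every term are hidden. We have $s_j=2s_{j+1}+e_j$, where $e_j(x)\in[0,d]$ is the sum of the bits in position $j$ of the terms. Define the \emph{digest}
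\[
g^{[j]}(x)=(d+1)s_{j+1}(x)+e_j(x).
\]
It is again additive, term by term, and $g^{[j]}\le(d+1)g$.

\begin{property}\label{pr:windows}
The windows are nested: $\{g(x)\}=I^g_0(x)\subseteq I^g_1(x)\subseteq\cdots$. The value $g^{[j]}(x)$ determines both $I^g_j(x)$ and $I^g_{j+1}(x)$. For a given real $z$, at most $d(d+1)$ values of $g^{[j]}$ give a window $I^g_{j+1}$ containing $z$, and they can be listed directly.
\end{property}
\begin{proof}
Nesting follows from $0\le e_j\le d$. Division of the digest by $d+1$ recovers $s_{j+1}$ and $e_j$. If $z\in I^g_{j+1}(x)$, then $z/2^{j+1}-d<s_{j+1}(x)\le z/2^{j+1}$. This leaves $d$ choices for $s_{j+1}$ and $d+1$ for $e_j$.
\end{proof}

Let $K=W+\lceil\log(d+1)\rceil$, so that all digests of $w$ are below $2^K$. A \emph{slice} is a pair $\lambda=(j,r)$ with $0\le j<W$ and $0\le r<2^K$. We also write $\lambda$ for the possibly empty set $\{x\in X:w^{[j]}(x)=r\}$.

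\begin{lemma}\label{lem:slices}
Given integers $1\le u\le v<2^W$, one can list in time $\Ot(1)$ at most $\nu=2Wd(d+1)$ slices that partition $X$. Each is marked \emph{inner} or \emph{outer}, and the union of the inner slices is $\{x:u\le w(x)<v\}$.
\end{lemma}
\begin{proof}
Call a window critical if it contains $u-\frac12$ or $v-\frac12$. For every $x$, the window $I^w_0(x)$ is not critical, and $I^w_W(x)=[0,d(2^W-1)]$ is critical. By nesting, there is exactly one $j$ for which $I^w_{j+1}(x)$ is critical and $I^w_j(x)$ is not. List all pairs $(j,r)$ for which the digest value $r$ gives this situation. Property~\ref{pr:windows} bounds their number. A window that is not critical lies inside $(u-\frac12,v-\frac12)$ or is disjoint from it, and this determines the mark.
\end{proof}

Counting a slice exactly is a subset-sum problem. We approach it through a sequence of increasingly strict tests.

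\begin{definition}[Hash Tests]
Let $\alpha<2^K$ be a positive odd integer, and let $\lambda=(j,r)$ be a slice. Let $\theta=\theta_{\alpha,j}$ be the additive function with terms $(\alpha w^{[j]}_i(e))\bmod 2^K$. The \emph{targets} are the $d$ integers in $[0,d2^K)$ congruent to $\alpha r$ modulo $2^K$. For $0\le k\le K$, put
\[
V_k(\lambda)=\{x\in\Omega:\ I^\theta_{K-k}(x)\text{ contains a target}\}.
\]
\end{definition}

\begin{lemma}\label{lem:hash}
For every $\alpha$ we have $V_0(\lambda)\supseteq V_1(\lambda)\supseteq\cdots\supseteq V_K(\lambda)=\Omega\cap\lambda$. For uniformly random odd $\alpha$,
\begin{equation}\label{eq:false}
\Ex\,|V_k(\lambda)\setminus\lambda|\le72\,dB\,2^{-k}.
\end{equation}
\end{lemma}
\begin{proof}
The inclusions follow from the nesting of windows. We have $0\le\theta(x)<d2^K$ and $\theta(x)\equiv\alpha w^{[j]}(x)\pmod{2^K}$. As $\alpha$ is odd, $\theta(x)$ is a target exactly when $x\in\lambda$. This identifies $V_K$.

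Let $x\in\Omega\setminus\lambda$ and $\Delta=w^{[j]}(x)-r$. Then $\Delta$ is an odd multiple of $2^h$ for some $h<K$. The residue of $\alpha\Delta$ is uniform over the $2^{K-h-1}$ odd multiples of $2^h$ modulo $2^K$. If $x\in V_k(\lambda)$, then $\theta(x)$ is within $H=d2^{K-k}$ of a target. So $\alpha\Delta$ is congruent to a nonzero multiple of $2^h$ in $[-H,H]$. There are at most $2H/2^h$ of these, and the probability is at most $4H/2^K=4d2^{-k}$. Now sum over the at most $18B$ entries of $\Omega$.
\end{proof}

\subsection{The dictionary}
The dictionary lets us enumerate the sets $V_k$ for small $k$ without reading whole fields. It does not depend on $Y$, $B$ or $L$.

\begin{construction}\label{cn:dict}
Draw independent uniform odd integers $\alpha,\alpha'\in[1,2^K)$. Store them with the frequencies and the sizes $n_i$. Let $\Lambda=2WK\lceil\log(n+1)\rceil$. Consider the $2WK$ additive functions
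\begin{equation}\label{eq:family}
g=\theta_{a,j}^{[K-k]},\qquad a\in\{\alpha,\alpha'\},\quad 0\le j<W,\quad 1\le k\le K .
\end{equation}
The values of such a function are below $R$, the least power of two that is at least $d(d+1)2^k$. For each $g$, each field $i$, and each positive multiple $z\le n_i$ of $\Lambda R$, store the histogram of $g_i(0),\ldots,g_i(z-1)$.
\end{construction}
A histogram has $R$ counters of $\lceil\log(n+1)\rceil$ bits. A pair $(g,i)$ thus uses at most $n_i/(2WK)$ bits, and all histograms together use at most $n$ bits. They are built in time $\Ot(n)$, and the address of each is computable in time $\Ot(1)$.

\begin{lemma}\label{lem:index}
For either multiplier $\alpha$ or $\alpha'$, every slice $\lambda$ and every $1\le k\le K$, the sets $V_k(\lambda)$ and $V_{k-1}(\lambda)\setminus V_k(\lambda)$ are indexable in time $\Ot(2^k)$.
\end{lemma}
\begin{proof}
Let $g$ be the corresponding function in~\eqref{eq:family}. By Property~\ref{pr:windows}, applied to the $d$ targets, each of the two sets is a disjoint union of at most $d^2(d+1)$ known sets of the form $\{x\in\Omega:g(x)=v\}$, with $0\le v<R$. We order members by $v$ and then lexicographically.

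It suffices to count the members of one such set within a given box $Y'$. Indeed, the entries that precede a given entry lexicographically form at most $d$ boxes, and binary search recovers a member from its position.

Intersect the edge labels of the trellis with the sides of $Y'$. To an edge of layer $i$ with label $J$ attach the polynomial $\sum_{e\in J}z^{g_i(e)}$. One pass over the trellis, with $\Ot(1)$ additions and multiplications of polynomials, gives
\[
F(z)=\sum_{x\in\Omega\cap Y'}z^{g(x)} .
\]
We need the coefficient of $z^v$.

Suppose first that $R\le n$. An edge polynomial is obtained from at most two stored histograms and at most $2\Lambda R$ individual elements. All degrees are below $R$. The computation takes time and space $\Ot(R)$, which meets both bounds.

Now suppose that $R>n$. Let $R_1$ be the largest power of two not exceeding $n$, let $R_2=R/R_1$, and let $\omega=\exp(2\pi\sqrt{-1}/R)$. For $0\le s<R_2$, let $F_s$ be the coefficient of $z^{v\bmod R_1}$ in $F(\omega^sz)$ reduced modulo $z^{R_1}-1$. Then
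\begin{equation}\label{eq:roots}
\frac1{R_2}\sum_{s=0}^{R_2-1}\omega^{-sv}F_s
=\sum_{\substack{x\in\Omega\cap Y'\\ g(x)\equiv v\ (\mathrm{mod}\ R_1)}}\frac1{R_2}\sum_{s=0}^{R_2-1}\omega^{s(g(x)-v)} .
\end{equation}
The inner average is $1$ if $R$ divides $g(x)-v$, that is, if $g(x)=v$. Otherwise it is $0$. So~\eqref{eq:roots} is the desired count. To compute $F_s$, scan the edge labels and make the trellis pass modulo $z^{R_1}-1$. This takes time and space $\Ot(n)$. Reusing the space, the total time is $\Ot(nR_2)=\Ot(2^k)$.

It remains to handle precision. Replace each root of unity in an edge polynomial, and each $\omega^{-sv}$, by a complex number with dyadic coordinates within $\eta=1/(8(d+1)|X|)$ of it. Then compute exactly, with numbers of $\Ot(1)$ bits. The result is an average of sums of at most $|X|$ products of $d+1$ such numbers. Its error is at most $|X|((1+\eta)^{d+1}-1)\le1/4$, so rounding gives the count.
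\end{proof}

\subsection{Finding thresholds}
We also need weights at which approximately a prescribed rank is reached. Put $\delta_k=\lfloor B2^{-k}\rfloor$. Note that $\delta_0=B$, $\delta_K=0$ and $2\delta_{k+1}\le\delta_k$.

\begin{lemma}\label{lem:threshold}
Given integers $0\le\mu\le|\Omega|$ and $1\le k\le K$, a procedure that uses $\alpha'$ but not $\alpha$ always finds an integer $t\in[1,2^W)$ with $|c_\Omega(t)-\mu|\le\delta_k$. Its working space is $\Ot(n)$, and its expected time over $\alpha'$ is $\Ot(2^k)$.
\end{lemma}
\begin{proof}
The function $c_\Omega$ rises from $0$ to $|\Omega|$ on $[1,2^W)$, in steps of at most one. An exact binary search would therefore find a solution of $c_\Omega(t)=\mu$ within $W$ probes. We imitate that search.

At a probe $t$, apply Lemma~\ref{lem:slices} with $u=1$ and $v=t$. Using the multiplier $\alpha'$, compute for $h=1,2,\ldots$
\[
c_h^+=\sum_{\lambda\text{ inner}}|V_h(\lambda)|,\qquad
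c_h^-=|\Omega|-\sum_{\lambda\text{ outer}}|V_h(\lambda)| .
\]
Then $c^-_h\le c_\Omega(t)\le c^+_h$, and the gap $c_h^+-c_h^-$ equals $\sum_\lambda|V_h(\lambda)\setminus\lambda|$. Stop when the gap is at most $\delta_k$, which happens by $h=K$. If $c_h^-\le\mu\le c_h^+$, return $t$. Otherwise we know with certainty whether $c_\Omega(t)$ is above or below $\mu$, and we continue the search.

The probes are an initial part of those of the exact search, which do not depend on $\alpha'$. Fix one probe of the exact search. By~\eqref{eq:false} and Markov's inequality, its gap at step $h$ exceeds $\delta_k$ with probability at most
\[
\frac{72\nu dB2^{-h}}{\delta_k+1}\le72\nu d\,2^{k-h}.
\]
Only then is step $h+1$ performed, at cost $\Ot(2^h)$. Summing over $h$ and over the probes gives $\Ot(2^k)$.
\end{proof}

\section{Optimal Entry Coding}\label{sec:opt}
\subsection{Observations on the problem}
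Fix a band $Y[A,B)$ and let $M=B-A$. We want a bijection from the band to $\{0,\ldots,M-1\}$. No number may be wasted, so a single approximation of low accuracy does not suffice. Full accuracy $k=K$ would suffice, but it would make every access exponentially slow.

\textbf{The main idea}: we use all accuracies together. Stage $k$ adds entries that have just been found to lie in the band, along with some unwanted ones. It also removes unwanted entries that the stricter test has just exposed. The number held by a removed entry is handed to another entry. Stage $k$ makes only $\Ot(B2^{-k})$ changes in expectation, and any one of them can be computed in expected time $\Ot(2^k)$. We will show that the changes relevant to an entry form a path, and that the paths of different entries are disjoint. Every stage then contributes $\Ot(B)$ to the total time of all entries. The process as a whole is never run or stored.

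\subsection{Coding a band}
We first define sets $C_0,\ldots,C_K$ that exhaust the band. If $8\delta_k\ge M$, let $C_k$ be empty, and regard $[u_k,v_k)$ as an empty interval. Otherwise apply Lemma~\ref{lem:threshold} with $\mu=A+3\delta_k$ and with $\mu=B-3\delta_k$. By~\eqref{eq:agree}, the results $u_k$ and $v_k$ satisfy
\[
A+2\delta_k\le c(u_k)\le A+4\delta_k<B-4\delta_k\le c(v_k)\le B-2\delta_k .
\]
Let $C_k=\{x\in Y:u_k\le w(x)<v_k\}$. Since $4\delta_{k+1}\le2\delta_k$, we obtain
\begin{equation}\label{eq:cores}
\emptyset=C_0\subseteq C_1\subseteq\cdots\subseteq C_K=Y[A,B)\subseteq\Omega,\qquad |C_k|\ge M-8\delta_k .
\end{equation}
For $k\ge1$, the difference $[u_k,v_k)\setminus[u_{k-1},v_{k-1})$ consists of at most two disjoint intervals. Let $\cL_k$ be the list of their inner slices from Lemma~\ref{lem:slices}. It has at most $2\nu$ members, and the sets $\Omega\cap\lambda$ for $\lambda\in\cL_k$ partition $C_k\setminus C_{k-1}$. Slices in different places of the lists are regarded as distinct.

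The lists depend on $\alpha'$ only. From now on, the sets $V_k(\lambda)$ are taken with the other multiplier, $\alpha$.

\begin{definition}[Items and Events]
An \emph{item} is a pair $(\lambda,x)$ with $\lambda\in\cL_h$ and $x\in V_h(\lambda)$ for some $h$. It \emph{arrives} in stage $h$. The item is \emph{genuine} if $x\in\lambda$, and \emph{false} otherwise. A false item \emph{departs} in the unique stage $k>h$ with $x\in V_{k-1}(\lambda)\setminus V_k(\lambda)$.

Arrivals and departures are \emph{events}. Events are ordered by stage, with the arrivals of a stage before its departures. Events of the same stage and type are ordered by slice, and then as in Lemma~\ref{lem:index}. An event has \emph{level} $y$ if it changes the number of items present from $y$ to $y+1$, or from $y+1$ to $y$.
\end{definition}

Every entry of the band has exactly one genuine item, and there are no other genuine items. The number of items present starts at $0$ and ends at $M$. Hence the events of a given level $y$ alternate between arrivals and departures, starting with an arrival. The last of them is an arrival exactly when $y<M$. We call it the \emph{final} arrival of level $y$.

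A final arrival can be recognized without looking at all stages. For $0\le y<M$, let $\kappa(y)$ be the least $k$ with $y<M-8\delta_k$. Then $1\le\kappa(y)\le K$.

\begin{property}\label{pr:final}
No event of level $y$ occurs after stage $\kappa(y)$.
\end{property}
\begin{proof}
By~\eqref{eq:cores}, at least $y+1$ genuine items are present at the end of that stage. They never depart.
\end{proof}

\begin{construction}\label{cn:band}
For an arrival $E$ that is not final, the next event of the same level is the departure of some item. Let $\mathrm{next}(E)$ be the arrival of that item. To encode $x\in Y[A,B)$, start from the arrival of its genuine item, and apply $\mathrm{next}$ until a final arrival is reached. The code of $x$ is the level of that arrival.
\end{construction}

\begin{example}
Suppose that items $p,f,q$ arrive in stage $1$, at levels $0,1,2$, and that only $f$ is false. In stage $2$ a genuine item $r$ arrives at level $3$, and then $f$ departs, also at level $3$. There are no other events, so $M=3$. The arrivals of $p$ and $q$ are final, and their codes are $0$ and $2$. The arrival of $r$ leads through the departure of $f$ to the arrival of $f$, which is final. Thus $r$ receives the code $1$.
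\end{example}

Algorithm~\ref{alg:enc} implements the construction, and Algorithm~\ref{alg:dec} follows the same path backward.

\begin{algorithm}[t]
\caption{Encoding in a Band}\label{alg:enc}
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{Entry $x\in Y[A,B)$}
\Output{Its code $y\in[0,M)$}
Find the least $k$ with $x\in C_k$, and let $E$ be the arrival of the genuine item of $x$\;
\While{true}{
Let $y$ be the level of $E$\;
Examine the stages from that of $E$ onward. Stop at the first departure $E'$ of level $y$ after $E$, or at the end of a stage $k$ with $y<M-8\delta_k$\;
\lIf{no departure was found}{\Return $y$}
Let $E$ be the arrival of the item of $E'$\;
}
\end{algorithm}

\begin{algorithm}[t]
\caption{Decoding in a Band}\label{alg:dec}
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{Code $y\in[0,M)$}
\Output{Its entry $x\in Y[A,B)$}
Let $E$ be the last event of level $y$ in stages $1,\ldots,\kappa(y)$\;
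\While{the item of $E$ is false}{
Let $E'$ be the departure of that item\;
Let $E$ be the last arrival before $E'$ that has the level of $E'$\;
}
\Return the entry of the item of $E$\;
\end{algorithm}

\begin{theorem}\label{th:band}
For all $\alpha,\alpha'$, Construction~\ref{cn:band} is a bijection from $Y[A,B)$ to $\{0,\ldots,M-1\}$. Algorithms~\ref{alg:enc} and~\ref{alg:dec} compute it and its inverse in working space $\Ot(n)$. The sum of their running times over all entries of the band has expectation $\Ot(B)$.
\end{theorem}
\begin{proof}
Because the events of each level alternate, the arrivals that are not final correspond one-to-one to the departures. The departures correspond one-to-one to the false items. So $\mathrm{next}$ is a bijection from the arrivals that are not final to the arrivals of false items.

In the directed graph of $\mathrm{next}$, every arrival therefore has in-degree and out-degree at most one. Those of in-degree zero are the genuine arrivals, and those of out-degree zero are the final ones. The graph is a disjoint union of cycles and of paths, possibly of length zero. The paths match the $M$ genuine arrivals to the $M$ final arrivals, which proves the bijection. Property~\ref{pr:final} justifies the stopping rule of Algorithm~\ref{alg:enc} and the first line of Algorithm~\ref{alg:dec}.

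We next bound the cost of one step, by which we mean the first line or one iteration of either algorithm. Suppose that the step involves only stages $1,\ldots,k$. It computes their thresholds and lists, and by Lemma~\ref{lem:index} the number of arrivals and departures of every slice in each of them. The arrivals of one stage have consecutive levels, and so do its departures. Finding the level of an event, or a neighboring event of the same level, is thus arithmetic on $\Ot(1)$ numbers. Passing between an event and its item is one more use of Lemma~\ref{lem:index}. The stage in which a given false item departs is found in time $\Ot(1)$, by evaluating its tests.

Hence the step takes space $\Ot(n)$ and time at most $Z_k$, where $Z_k$ is a fixed bound $\Ot(2^k)$ plus the time to compute the thresholds of stages $1,\ldots,k$. The quantity $Z_k$ depends only on $\alpha'$. By Lemma~\ref{lem:threshold}, $\Ex Z_k=\Ot(2^k)$.

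Now assign each number $y\in[0,M)$ to stage $\kappa(y)$, and charge the steps as follows.
\begin{itemize}
\item The first line of Algorithm~\ref{alg:enc} is charged to the genuine arrival, and the first line of Algorithm~\ref{alg:dec} to $y$.
\item An iteration that passes through a departure $E'$ is charged to $E'$.
\item The last iteration of Algorithm~\ref{alg:enc} is charged to the final arrival or to $y$, whichever has the later stage.
\end{itemize}
In Algorithm~\ref{alg:dec}, reading the item of $E$ belongs to the step that found $E$. No step involves a stage later than that of the object charged. Since the paths are disjoint, each object is charged $O(1)$ times over all entries. The total time is therefore $O(\sum_k N_kZ_k)$, where $N_k$ counts the events and the numbers of stage $k$.

By~\eqref{eq:cores}, stage $k$ has at most $8\delta_{k-1}\le16B2^{-k}$ genuine arrivals. The same bound holds for its numbers, because $\kappa(y)=k$ implies $y\ge M-8\delta_{k-1}$. Its other events number at most
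\[
\sum_{h\le k}\ \sum_{\lambda\in\cL_h}|V_{k-1}(\lambda)\setminus\lambda| .
\]
Given $\alpha'$, the at most $2\nu K$ slices in this sum are fixed, and $\alpha$ is still uniform. By~\eqref{eq:false}, $\Ex[N_k\mid\alpha']=\Ot(B2^{-k})$ for every $\alpha'$. Consequently
\[
\Ex\sum_{k=1}^K N_kZ_k\le\sum_{k=1}^K\Ot(B2^{-k})\,\Ex Z_k=\Ot(B).\qedhere
\]
\end{proof}

\subsection{An optimal code for all widths}
\begin{construction}\label{cn:index}
Divide $X$ into the \emph{dyadic bands} $X[0,1)$ and $X[2^a,\min(2^{a+1},|X|))$, for $a\ge0$ with $2^a<|X|$. For $x$ in the dyadic band $X[A,B)$, let $\varphi(x)$ be $A$ plus the code of $x$ from Construction~\ref{cn:band}.
\end{construction}

\begin{theorem}\label{th:main}
Let $D$ be any entry distribution. Construction~\ref{cn:dict} takes time $\Ot(n)$ and produces a dictionary consisting of the frequencies and $n+O(\beta)$ further bits. For every seed $(\alpha,\alpha')$, the map $\varphi$ is an optimal index, and $\varphi$ and $\varphi^{-1}$ are computed from the dictionary in working space $\Ot(n)$. The expected time to compute $\varphi(x)$, and to recover $x$ from $\varphi(x)$, is $\beta^{O(1)}$. The expectation is over the seed and over $x$ drawn from $D$.
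\end{theorem}
\begin{proof}
By Theorem~\ref{th:band}, $\varphi$ maps each dyadic band $X[A,B)$ onto $[A,B)$. So $\varphi(x)<2^L$ exactly when the rank of $x$ is below $2^L$. By Lemma~\ref{lem:weights}, $\varphi$ is an optimal index.

The decoder reads the band from $\varphi(x)$. The encoder must find it. For $k=1,2,\ldots$ it computes $u_k,v_k$ for all $O(\beta)$ dyadic bands, until $x$ belongs to one of the sets $C_k$. The time of a search that stops at $k$ has a bound depending only on $\alpha'$, with expectation $\Ot(2^k)$. At most $16B2^{-k}$ entries of $X[A,B)$ stop at $k$. Including this search, the expected total time of the band is thus still $\Ot(B)$.

An entry of rank at least $A$ has probability at most $1/(A+1)$, and a dyadic band has $B\le2(A+1)$. Each band therefore contributes at most $(2/B)\cdot\Ot(B)=\Ot(1)$ to the expected time. There are $O(\beta)$ bands.
\end{proof}

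By Markov's inequality, at least nine seeds in ten give a fixed dictionary whose mean access time is $\beta^{O(1)}$. The proof also applies to bands with endpoints $2^a-1$. It then implements the optimal variable-length code without a prefix constraint, studied in~\cite{KV}, within the same bounds.

\subsection{Fields that form a Markov chain}
Independence was used to make the time polylogarithmic in $n$. If polynomial time is enough, neighboring fields may be dependent.

\begin{theorem}\label{th:markov}
Let the probability of $x$ be proportional to $\prod_i f_i(x_{i-1},x_i)$, where $x_0$ is a fixed symbol and the $f_i$ take integer values in $[1,2^b]$. The tables $f_i$ and any seed of $O(\beta)$ bits determine an optimal index. For a random seed and a random entry, the index and its inverse are computed in expected time $(n\beta)^{O(1)}$.
\end{theorem}
\begin{proof}
Allow the $i$th term of an additive function to depend on $(x_{i-1},x_i)$. Lemma~\ref{lem:weights} holds with the same formula, apart from the claim that the $w_i$ increase. In Lemma~\ref{lem:trellis}, keep separate sets $\Omega_i^s(t)$ and roundings $r_i^s$ for each preceding element $s$:
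\[
\Omega^s_i(t)=\big\{(e,z):\ e\in Y_i,\ z\in\Omega^e_{i+1}\big(r^e_{i+1}(t-w_i(s,e))\big)\big\}.
\]
The induction is unchanged. A state is now an element together with a rounded budget, and we give each element its own edge. The trellis is built in time $(n\beta)^{O(1)}$. An edge determines $(x_{i-1},x_i)$, so in Lemma~\ref{lem:index} its polynomial is a monomial and no histograms are needed. All remaining arguments use only the ordering of the weights, the trellis, and the fact that an additive function is a sum of $d$ nonnegative integers. They hold with an extra factor $n^{O(1)}$ in the time.
\end{proof}

\section{Optimal Entry Coding in Constant Expected Time}\label{sec:const}
We return to independent fields. In this section $d$ is fixed and $b=O(\log n)$, so a word has $\Theta(\log n)$ bits. Constants may depend on $d$. We cut $X$ into a small number of boxes. Most entries lie in a box contained in a single dyadic band, where mixed-radix arithmetic is enough. Theorem~\ref{th:band} handles the rest.

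Let $m$ be a positive integer, chosen below. In each field, make every element below $m$ a group of its own. For each $a\ge0$, cut $[2^am,2^{a+1}m)$ into $m$ intervals of length $2^a$, and take their nonempty intersections with $S_i$ as groups. A \emph{grid box} is a product of groups. There are $O((m\log n)^d)$ grid boxes. A grid box is \emph{split at $N$} if some but not all of its entries are among the $N$ lightest entries of $X$.

\begin{lemma}\label{lem:split}
The grid boxes split at $N$ contain $O(N/m)$ entries in total.
\end{lemma}
\begin{proof}
Let $T$ be the set of the $N$ lightest entries. Since the $w_i$ increase, $T$ is closed under decreasing coordinates. Put $\gamma=1+1/m$. Every group $[e_0,e_1]$ with $e_0\ge m$ satisfies $e_1+1\le\gamma e_0$.

Classify the grid boxes by the set of fields in which they lie below $m$, and by their values in those fields. Fix a class, and let $q$ be the number of other fields. If $q=0$, the box is a single entry and is not split. Otherwise let $U\subseteq[0,\infty)^q$ consist of the real points $z$ for which $\lfloor z\rfloor$, completed by the fixed values, is in $T$. This set is also closed under decreasing coordinates.

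Replace each side $[e_0,e_1]$ of a split box of the class by the real interval $[e_0,e_1+1)$. The volume of the resulting real box is its number of entries. The lowest entry of the box is in $T$ and the highest is not. Each of its real points $z$ therefore has $z/\gamma\in U$ and $\gamma z\notin U$. These real boxes are disjoint subsets of $\gamma U\setminus\gamma^{-1}U$, which has volume
\[
(\gamma^q-\gamma^{-q})\,\mathrm{vol}(U)=O(\mathrm{vol}(U)/m).
\]
Each entry of $T$ contributes a unit cube to $U$ in at most $2^d$ classes. Summing over the classes proves the lemma.
\end{proof}

\begin{construction}\label{cn:fast}
A \emph{cell} is a nonempty intersection of a grid box $Y$ with a dyadic band of $X$. It is a band $Y[A',B')$ of that box. Give the cells of each dyadic band $X[A,B)$ consecutive ranges of numbers that together fill $[A,B)$. The index of an entry is the start of the range of its cell plus a local code. If the cell is a whole grid box, the local code is the mixed-radix position in the box. Otherwise it is given by Construction~\ref{cn:band}.
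\end{construction}

\begin{theorem}\label{th:const}
Fix $d$ and let $b=O(\log n)$. For a suitable $m=(\log n)^{O(1)}$, Construction~\ref{cn:fast} gives an optimal index for every seed. It has a dictionary of $O(n)$ words, designed in time $n^{\lceil d/2\rceil}(\log n)^{O(d)}$. Encoding and decoding use working space $\Ot(n)$ and take $O(1)$ expected time, over the seed and over $x$ drawn from $D$.
\end{theorem}
\begin{proof}
Each dyadic band is mapped onto its range of ranks, so the index is optimal.

In addition to the dictionary of Construction~\ref{cn:dict}, store the group of each element, the weights that separate the dyadic bands, and a table of the grid boxes and their cells, with the values $A',B'$ and the ranges. Store the starts of the ranges in a fusion tree~\cite{FW}. For $s$ keys and words of $\Theta(\log n)$ bits, this structure uses $O(s)$ words and finds a predecessor in time $O(1+\log s/\log\log n)$. Here $s=(\log n)^{O(d)}$. The total space is thus $O(n)$ words, and the decoder finds the cell in constant time.

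The encoder finds the grid box by $d$ lookups. If the box is a single cell, both directions take $O(1)$ operations. Otherwise the encoder finds the cell from $w(x)$ in time $\Ot(1)$, and both directions use Theorem~\ref{th:band}.

Consider a cell of the latter kind in the dyadic band $X[A,B)$. Its box $Y$ is split at $A$ or at $B$, and its expected total time is $\Ot(|Y|)$. By Lemma~\ref{lem:split}, these times sum to $O(B/m)\cdot\beta^{O(1)}$ over the band. Each entry of the band has probability at most $2/B$. Summing over the bands, such cells add $O(\beta^{c}/m)$ to the expected time, for an absolute integer constant $c$. Choose $m=\beta^c$.

For the design, we need the number of entries of a box with weight below a given value. This is found in time $\Ot(n^{\lceil d/2\rceil})$: divide the fields into two halves, sort the partial weights of each half, and scan the two lists. Binary search then gives the separating weights. One count for each grid box and each separating weight gives the cells.
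\end{proof}

\section{A Limit on Worst-Case Access Time}\label{sec:lower}
Theorem~\ref{th:main} can be given a deadline. Let the encoder also run the decoder, and output $\perp$ if the two together exceed $\beta^{O(1)}/\epsilon$ steps. By Markov's inequality, this lowers the success probability by at most $\epsilon$ on average over the seed. We now show that a polynomial deadline with no loss is unlikely to be possible. The reason is that a small circuit for an exact code would certify an exact count.

We use two known results. Counting the vectors $z\in\{0,1\}^m$ with $\sum_i a_iz_i\le t$, for nonnegative integers given in binary, is $\#\mathsf P$-hard (see~\cite{GKMSVV}). The polynomial hierarchy is contained in $\mathsf P^{\#\mathsf P}$~\cite{Toda}.

\begin{theorem}\label{th:lower}
Suppose that there is a polynomial $q$ such that every entry distribution with at most four elements per field has, for every $L\le2d$, an optimal scheme whose decoding function has a Boolean circuit of size at most $q(\beta)$. Then the polynomial hierarchy collapses to its second level $\Sigma_2^p$. The same holds with encoding functions in place of decoding functions.
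\end{theorem}
\begin{proof}
Take a knapsack instance with $0\le t<\sum_i a_i$, and let $N$ be its number of solutions. Let $1\le H\le2^m$, and put $G=1+t+\sum_i a_i+2^{m}$. We build $d=m+1$ fields whose elements have integer costs. Field $i\le m$ has two \emph{plain} elements, of costs $0$ and $a_i$, and two \emph{marked} elements, of costs $G$ and $G+2^{i-1}$. The last field has two elements, of costs $-t$ and $-mG-(2^m-H-1)$.

Let $T$ be the set of entries of total cost at most $0$. With the first element of the last field, an entry of $T$ has only plain elements in the other fields. There are $N$ such entries. With the second element, all $4^m-2^m$ entries that have a plain element are in $T$, and so are exactly $2^m-H$ of the others. Hence
\begin{equation}\label{eq:T}
|T|=4^m+N-H .
\end{equation}

Shift the costs in the last field to make them nonnegative. Let $C\ge1$ be the largest total cost, and let $F=2C^2$. Give an element of cost $e$ the frequency $F-e$, and sort each field. For an entry of total cost $s$, the product of the frequencies divided by $F^d$ lies between $1-s/F$ and
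\[
\exp(-s/F)\le1-\frac sF+\frac{C^2}{2F^2}=1-\frac sF+\frac1{4F}.
\]
So every entry of $T$ is strictly more probable than every other entry. The parameter $\beta$ is polynomial in the size of the knapsack instance.

Let $L=2m$. An optimal scheme succeeds on a set $U$ of exactly $4^m$ most probable entries. By~\eqref{eq:T}, $U\subseteq T$ if $N\ge H$, and $T\subseteq U$ if $N\le H$.

Under the hypothesis on decoders, $N\ge H$ therefore holds if and only if some circuit of size at most $q(\beta)$ maps $\{0,1\}^L$ injectively into $T$. Under the hypothesis on encoders, $N\le H$ holds if and only if some such circuit maps $T$ injectively into $\{0,1\}^L$. Each of these is a $\Sigma_2^p$ statement: there exists a circuit that passes a polynomial-time check on all pairs of inputs.

Replacing $z$ by its complement shows that $2^m-N$ is the knapsack count for the capacity $\sum_i a_i-t-1$. Matching lower bounds on both counts, or matching upper bounds on both, certify the exact value of $N$. Thus a guessed value of $N$ can be verified in $\Sigma_2^p$. By guessing and verifying all oracle answers we get $\mathsf P^{\#\mathsf P}\subseteq\Sigma_2^p$, and the hierarchy collapses.
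\end{proof}

A polynomial-time algorithm with a dictionary of polynomial size yields a circuit of polynomial size. So, unless the hierarchy collapses, the expected time in Theorem~\ref{th:main} cannot be replaced by worst-case time, however long the design is allowed to run.

\section{Conclusion}\label{sec:concl}
For independent fields, the restriction to linear-size dictionaries costs no success probability. We constructed a code that stores exactly the most probable entries, for any number of fields and for all memory widths at once. Its expected access time is polynomial in $d$, $b$ and $\log n$, and it can be made constant when $d$ is fixed and $b=O(\log n)$. For growing $d$, a polynomial worst-case bound would collapse the polynomial hierarchy. That argument says nothing about a fixed $d\ge3$. Whether three fields admit an optimal scheme with a near-linear dictionary and polylogarithmic worst-case access time remains open. It would also be useful to remove the randomness from the design.

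\begin{thebibliography}{99}
\bibitem{RBCK} O.~Rottenstreich, A.~Berman, Y.~Cassuto, and I.~Keslassy, ``Compression for fixed-width memories,'' in \emph{Proc. IEEE ISIT}, 2013.
\bibitem{RC} O.~Rottenstreich and Y.~Cassuto, ``Optimal compression for two-field entries in fixed-width memories,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018; arXiv:1701.02900.
\bibitem{KV} I.~Kontoyiannis and S.~Verd\'u, ``Lossless data compression at finite blocklengths,'' arXiv:1212.2668, 2012.
\bibitem{Cover} T.~M. Cover, ``Enumerative source encoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, 1973.
\bibitem{GS} A.~V. Goldberg and M.~Sipser, ``Compression and ranking,'' \emph{SIAM J. Comput.}, vol.~20, 1991.
\bibitem{GHK} J.~Goldsmith, L.~A. Hemachandra, and K.~Kunen, ``Polynomial-time compression,'' \emph{Comput. Complexity}, vol.~2, 1992.
\bibitem{TVZ} L.~Trevisan, S.~Vadhan, and D.~Zuckerman, ``Compression of samplable sources,'' \emph{Comput. Complexity}, vol.~14, 2005.
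\bibitem{GKMSVV} P.~Gopalan, A.~Klivans, R.~Meka, D.~\v{S}tefankovi\v{c}, S.~Vempala, and E.~Vigoda, ``An FPTAS for \#Knapsack and related counting problems,'' in \emph{Proc. IEEE FOCS}, 2011.
\bibitem{VW} V.~Vassilevska and R.~Williams, ``Finding, minimizing, and counting weighted subgraphs,'' in \emph{Proc. ACM STOC}, 2009.
\bibitem{NLZ} J.~Nederlof, E.~J. van Leeuwen, and R.~van der Zwaan, ``Reducing a target interval to a few exact queries,'' in \emph{Proc. MFCS}, 2012; arXiv:1208.4225.
\bibitem{DHKP} M.~Dietzfelbinger, T.~Hagerup, J.~Katajainen, and M.~Penttonen, ``A reliable randomized algorithm for the closest-pair problem,'' \emph{J. Algorithms}, vol.~25, 1997.
\bibitem{LN} D.~Lokshtanov and J.~Nederlof, ``Saving space by algebraization,'' in \emph{Proc. ACM STOC}, 2010.
\bibitem{GM} A.~M. Garsia and S.~C. Milne, ``A Rogers--Ramanujan bijection,'' \emph{J. Combin. Theory Ser. A}, vol.~31, 1981.
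\bibitem{Mesh} L.~D. Meshalkin, ``A case of isomorphism of Bernoulli schemes,'' \emph{Dokl. Akad. Nauk SSSR}, vol.~128, 1959.
\bibitem{KY} D.~E. Knuth and A.~C. Yao, ``The complexity of nonuniform random number generation,'' in \emph{Algorithms and Complexity: New Directions and Recent Results}. Academic Press, 1976.
\bibitem{vzGG} J.~von zur Gathen and J.~Gerhard, \emph{Modern Computer Algebra}, 3rd~ed. Cambridge University Press, 2013.
\bibitem{FW} M.~L. Fredman and D.~E. Willard, ``Surpassing the information theoretic bound with fusion trees,'' \emph{J. Comput. Syst. Sci.}, vol.~47, 1993.
\bibitem{Toda} S.~Toda, ``PP is as hard as the polynomial-time hierarchy,'' \emph{SIAM J. Comput.}, vol.~20, 1991.
\end{thebibliography}

\end{document}
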